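\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{cite}
\newtheorem{Def}{Definition}
\newtheorem{Rema}{Remark}
\newtheorem{Coro}{Corollary}
\newtheorem{Exam}{Example}
\newtheorem{Propos}{Proposition}
\newtheorem{Lem}{Lemma}
\newtheorem{Theo}{Theorem}
\newenvironment{Pro}{\par{\it Proof:}\;}{\hfill$\blacksquare$\par\vspace{5pt}}
\newcommand{\xc}{\mathrm{xc}}
\newcommand{\rk}{\mathrm{rank}_+}

\begin{document}

\title{Sparse Spectrahedral Shadows for Time-Invariant Linear Systems with Zonotopic Inputs: Exact Order Reductions and Lower Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Propagating a linear system for $N$ steps takes $N$ Minkowski sums, so the usual exact representations of its reachable set grow linearly in $N$. We prove that for time-invariant systems with zonotopic inputs and fixed state dimension $n$, this growth can always be reduced without any approximation. If the eigenvalues are real, the set reachable from the origin is a diagonal spectrahedral shadow whose size and lifted dimension are polynomial in $\log N$, uniformly in the system matrices. In general, size $N^{f/(f+1)}$ suffices up to a polylogarithmic factor, where $f\le n/2$ is the number of rationally independent frequencies of the system. For diagonal shadows, oscillation can force a power of $N$: for each $f\ge1$ there is a fixed system that needs size at least a constant times $N^{f/(2f+2)}$. The exponent of $\log N$ in the upper bounds depends on $n$.
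\end{abstract}

\section{Introduction}

A basic computation in reachability analysis is the recursion
\begin{equation}\label{eq:rec}
\mathcal X_{k+1}=\mathcal A\circ\mathcal X_k\oplus\mathcal B\circ\mathcal U .
\end{equation}
Zonotopes \cite{girard}, constrained zonotopes \cite{scott} and spectrahedral shadows \cite{wang} all carry it out exactly, but each step makes the representation larger. Wang, Qiu, Yao and Lam \cite[Section IV]{wang} control this growth for spectrahedral shadows by passing to an outer polyhedron, and they leave less conservative reductions to future work. This paper asks how far the order can be reduced when no conservatism is allowed.

\subsection{Existing Results on Order Reduction}

The reductions in \cite{girard,scott,wang} enlarge the set. For stable systems one can instead truncate the horizon, which gives an invariant outer approximation of accuracy $\varepsilon$ with $\mathcal O(\log(1/\varepsilon))$ summands \cite{rakovic}.

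Exact reductions belong to the theory of extended formulations \cite{yannakakis,fawzi}. Regular $N$-gons have lifts of size $\mathcal O(\log N)$, obtained by repeated reflections \cite{bental,kaibel,frt}. The closest earlier result is due to Bogomolov, Fiorini, Maksimenko and Pashkovich \cite{bfmp}: the convex hull of the points $(k,k^2,\dots,k^n)$, $1\le k\le N$, has a lift of size $\mathcal O(\log N)^{\lfloor n/2\rfloor}$. Their construction uses the reflections of a parabola and the factorization of polynomials into quadratics. Neither tool is available for sums of exponentials with unrelated rates.

Without special structure, much less is possible. All $N$-gons have lifts of sublinear size \cite{shitov}, as do certain random polytopes in fixed dimension \cite{ksz}. But generic $N$-gons need size $\Omega(N^{1/2})$ as projections of polyhedra \cite{frt} and $\Omega(N^{1/4})$ as spectrahedral shadows \cite{grt}. We know of no earlier sublinear bound that covers all time-invariant systems with zonotopic inputs in a fixed dimension $n\ge3$.

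\subsection{Overview}

Throughout, $\mathcal A$ and $\mathcal B$ are constant, $\mathcal U=[-1,1]^m$, and the state dimension $n$ is fixed. The results concern the set reachable from the origin in $N$ steps.
\begin{enumerate}
\item Section \ref{sec:slow} gives an exact representation of size $m(1+\omega N)(\log N)^{C(n)}$, up to a factor depending on $n$. Here $\omega$ is the largest absolute argument of a nonzero eigenvalue of $\mathcal A$. No assumption on stability, spectral gaps or Jordan structure is needed.
\item Section \ref{sec:upper} deduces a polylogarithmic bound for every real spectrum and a sublinear bound for every system. For stable systems with real spectrum and full-dimensional disturbances, it gives invariant $\varepsilon$-approximations of size polynomial in $\log\log(1/\varepsilon)$.
\item Section \ref{sec:lower} shows that, for diagonal shadows, a single irrational frequency can already force polynomial size.
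\end{enumerate}

The upper bound uses time shifts in place of reflections. At each time scale, a control is shifted next to the switching times of the optimal control and multiplied by an exponential weight. The resulting losses form a telescoping sum of nonnegative matrices of small nonnegative rank. The idea of evaluating a rescaled vertex at a substitute position, and charging the error to distant pairs, comes from \cite{shitov,ksz}. Absorbing a signed term into a larger nonnegative one is also central in \cite{hrubes}. The task here is to make these steps work at all scales, uniformly in the eigenvalues.

\section{Preliminaries}

\subsection{Notations}

We write $a\lesssim b$ if $a\le Cb$ with $C$ depending only on $n$, and $a\asymp b$ if both $a\lesssim b$ and $b\lesssim a$. A \textit{window} $W$ is a finite set of consecutive integers. Its length is $|W|$, and $W^+$ is the set of real numbers within distance $|W|$ of $W$. A sign sequence $u$ has a \textit{switching} at $k$ if $u(k)\ne u(k+1)$. The switching lies in $W$ if $k,k+1\in W$. Inequalities between matrices written with $\le$ are entrywise.

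\subsection{Set Representations}

A spectrahedral shadow is a set
$$\Big\{x:\ \exists\,y,\ \ \varLambda+\sum_i x_iA_i+\sum_j y_jB_j\succeq0\Big\}.$$
Its \textit{size} is the order of the matrices, and its \textit{lifted dimension} is the length of $y$. We call it \textit{diagonal} if all its matrices are diagonal.

For a polytope $\mathcal P\subset\mathbb R^n$, let $\xc(\mathcal P)$ be the least number of inequalities in a linear system whose solution set projects onto $\mathcal P$. Equations are not counted. Then $\mathcal P$ is a diagonal shadow of size at most $\xc(\mathcal P)+2n$ and lifted dimension at most $\xc(\mathcal P)$. Conversely, every diagonal shadow equal to $\mathcal P$ has size at least $\xc(\mathcal P)$. Affine maps do not increase $\xc$, and $\xc$ is subadditive under Minkowski sums.

The solution of \eqref{eq:rec} is $\mathcal X_N=\mathcal A^N\circ\mathcal X_0\oplus\mathcal R_N$, where
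$$\mathcal R_N=\bigoplus_{k=0}^{N-1}\mathcal A^k\mathcal B\circ[-1,1]^m .$$
An initial spectrahedral shadow $\mathcal X_0$ adds a size independent of $N$. A general zonotopic input only changes $\mathcal B$ and translates $\mathcal R_N$. We therefore study $\xc(\mathcal R_N)$.

\subsection{Nonnegative Rank Analysis}

The nonnegative rank $\rk(T)$ is the least number of nonnegative rank-one matrices with sum $T$. Index sets may be infinite. The slack matrix of a polytope lists the slack of each facet inequality at each vertex. By the theorem of Yannakakis \cite{yannakakis}, in the form given in \cite{frt}, its nonnegative rank equals $\xc(\mathcal P)$ whenever $\dim\mathcal P\ge1$.

We use the following rules without further comment. Nonnegative rank is subadditive under sums and under partitions into rectangular blocks. It does not increase when rows or columns are deleted, repeated or scaled by nonnegative numbers.

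\begin{Lem}[Matrices comparable to rank one]\label{lem:flat}
Suppose that $\mathrm{rank}(T)\le r$ and $T_0\le T\le DT_0$, where $T_0$ is nonnegative of rank one. Then $\rk(T)\le2r(2rD+1)^r$.
\end{Lem}

\begin{Pro}
After deleting zero rows and columns and rescaling, we have $1\le T\le D$. We may assume $\mathrm{rank}(T)=r$. Choose an Auerbach basis $\phi_1,\dots,\phi_r$ of the column space in the supremum norm. Then $|\phi_i|\le1$, and every column has coordinates in $[-D,D]$.

Partition the columns into at most $(2rD+1)^r$ classes within which each coordinate varies by at most $1/r$. Fix a column $v$ of a class. Every column of that class has the form
$$v+\sum_ic_i\phi_i=\sum_{i}\sum_\pm\frac{1\pm rc_i}{2r}\,(v\pm\phi_i),\qquad |c_i|\le 1/r .$$
The $2r$ vectors $v\pm\phi_i$ and their coefficients are nonnegative.
\end{Pro}

\section{Exact Order Reduction without Fast Oscillation}\label{sec:slow}

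Until Theorem \ref{th:slow}, let $\mathcal A$ be invertible and let $\mathcal B=b\neq0$ be a single column. Assume $|\arg\lambda|\le\kappa/N$ for every eigenvalue $\lambda$, where $\kappa=\kappa(n)$ is given by Lemma \ref{lem:prep}. Assume also that $N$ is sufficiently large in terms of $n$, and put
$$M=2\lceil\log N\rceil .$$

A nonnegative matrix is called \textit{small} if its nonnegative rank is at most $M^{C}$, with $C$ depending only on $n$. An implication between smallness statements may increase $C$. Such implications will be nested only to a depth bounded in terms of $n$.

A matrix is called \textit{flat} if it satisfies the hypothesis of Lemma \ref{lem:flat} with $r\le n+3$ and $D\lesssim M^n$. Flat matrices are small.

\subsection{Slack Matrices}

Let $\mathcal V$ be the $n$-dimensional space of real solutions of the differential equation whose characteristic roots are the principal logarithms of the eigenvalues of $\mathcal A$. It is invariant under shifts. Every sequence $k\mapsto c^T\mathcal A^kb$ is the restriction of some $p\in\mathcal V$.

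For a window $W$, define
\begin{equation}\label{eq:slack}
S_W(u,p)=\sum_{k\in W}\big(|p(k)|-u(k)p(k)\big).
\end{equation}
The rows are the sign sequences $u$ with at most $n$ switchings in $W$, and the columns are the functions $p\in\mathcal V$. This matrix has rank at most $n+1$. An index $k$ contributes $2|p(k)|$ if $u(k)p(k)<0$, in which case we call it a \textit{mismatch}. Other indices contribute zero.

A nonzero $p\in\mathcal V$ has at most $n-1$ zeros on $[0,N]$. Indeed, since $\kappa<\pi$, each real factor of order one or two of the differential operator has a positive solution on this interval. The operator is therefore a product of real first-order operators there, and Rolle's theorem applies.

Every vertex of $\mathcal R_N$ equals $\sum_k u(k)\mathcal A^kb$ with $u(k)=\mathrm{sign}(c^T\mathcal A^kb)$ for a generic $c$. Hence the slack matrix of $\mathcal R_N$ is a submatrix of \eqref{eq:slack}, and
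\begin{equation}\label{eq:xc}
\xc(\mathcal R_N)\le\rk\big(S_{\{0,\dots,N-1\}}\big).
\end{equation}

\subsection{Singular Points}

We first show that, away from a bounded number of points, a column behaves like one polynomial times one exponential.

\begin{Lem}[Slow modes]\label{lem:prep}
There is $\kappa=\kappa(n)\in(0,1)$ with the following property. Let $F\neq0$ solve a homogeneous linear differential equation with constant coefficients and order at most $n$, whose characteristic roots have modulus at most $2\kappa/L$. For every interval of length $4L$ there is a polynomial $P$ of degree less than $n$ such that $|P|/2\le|F|\le2|P|$ on that interval.
\end{Lem}

\begin{Pro}
Rescale the interval to $[-2,2]$. If no $\kappa$ works, there are counterexamples $F_j$ of a common order whose characteristic roots tend to zero. Normalize their initial data and pass to a subsequence. Then $F_j$ converges locally uniformly on $\mathbb C$ to a nonzero polynomial $P$ of degree less than $n$.

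Take an open disc containing $[-2,2]$ and all zeros of $P$. For large $j$, Hurwitz's theorem gives exactly $\deg P$ zeros of $F_j$ in this disc, and they converge to the zeros of $P$. Let $P_j$ have these zeros and the leading coefficient of $P$. The holomorphic functions $F_j/P_j$ tend to $1$ uniformly on the boundary circle, and hence on the disc. This is a contradiction.
\end{Pro}

Let $\Gamma$ consist of $0$ and the numbers $\log|\lambda|$, where $\lambda$ runs over the eigenvalues.

\begin{Def}
A pair of integers $1\le\ell_0<L_0\le N$ is \textit{regular} if the distance between any two elements of $\Gamma$ is at most $\kappa/L_0$ or at least $M/\ell_0$.
\end{Def}

Fix a regular pair. Being at distance at most $\kappa/L_0$ is an equivalence relation on $\Gamma$. Choose a representative $\gamma_g$ of each class, with $0$ representing its own class. Grouping the modes of a nonzero $p\in\mathcal V$ gives
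$$p(x)=\sum_g F_g(x)e^{\gamma_gx},$$
where zero terms are omitted. Each $F_g$ is real and satisfies the hypothesis of Lemma \ref{lem:prep} with $L=L_0$.

We say that $p$ is \textit{prepared} on an interval if polynomials $P_g$ as in that lemma have been chosen for it. They are shifted together with $p$ and retained on subintervals. Put $E_g(x)=|P_g(x)|e^{\gamma_gx}$. The \textit{singular points} of $p$ are
\begin{enumerate}
\item the numbers $\mathrm{Re}\,\zeta$ and $\mathrm{Re}\,\zeta+|\mathrm{Im}\,\zeta|$, for every zero $\zeta$ of every $P_g$;
\item the real solutions of $E_g=E_{g'}$, for $g\ne g'$.
\end{enumerate}
By Rolle's theorem, $E_g^2-E_{g'}^2$ has at most $4n$ real zeros. Thus there are at most $4n^3$ singular points.

\begin{Lem}[Dominant term]\label{lem:dom}
On an interval at distance at least $2\ell_0$ from all singular points, one $E_g$ exceeds every other by a factor of at least $e^{M/2}$. If $p$ is prepared on this interval, then $p$ has constant sign and $|p|\asymp E_g$ there.
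\end{Lem}

\begin{Pro}
Within distance $\ell_0$ of the interval we have $|(\log|P_g|)'|\le n/\ell_0$. Hence the derivative of $\log(E_g/E_{g'})$ has modulus at least $(M-2n)/\ell_0\ge M/(2\ell_0)$. If $|\log(E_g/E_{g'})|<M/2$ at a point of the interval, there would be a singular point within distance $\ell_0$ of it. This proves the first claim, and the second follows.
\end{Pro}

\subsection{Folding by Time Shifts}

Fix an integer $\ell\ge1$ and put $\rho_h=M^{h+1}\ell$. Only levels $h\ge0$ with $\rho_h\le N$ are used, so there are at most $M$ levels.

In this subsection, rows are sign sequences on $\mathbb Z$ with a last switching $t$ and with all switchings in $[t-\ell,t]$. Their initial value $u_-$ and final value $u_+$ are fixed. Columns are functions $p$ with an integer mark $z$. Each of the two families is closed under shifts.

Let $J_h=\mathbb Z\cap[-4\rho_h,4\rho_h)$. Define $T_h$ as the restriction of $S_{J_h}$ to
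$$t\in[-\rho_h,2\rho_h),\qquad z\in[0,\rho_h).$$
For $h\ge1$, divide $T_h$ into $3M^2$ blocks according to $\lfloor t/\rho_{h-1}\rfloor$ and $\lfloor z/\rho_{h-1}\rfloor$. A block is \textit{close} if these two integers differ by at most one, and \textit{distant} otherwise.

On a close block, shift both arguments by the same amount so that $\lfloor z/\rho_{h-1}\rfloor$ becomes zero, using a multiple of $\rho_{h-1}$. The shifted window contains $J_{h-1}$, and the rows take the fixed values $u_\pm$ outside $J_{h-1}$. Therefore, on a close block,
\begin{equation}\label{eq:close}
T_h=(\text{shifted }T_{h-1})+(\text{a nonnegative function of the column}).
\end{equation}

Iterating \eqref{eq:close} directly would multiply the nonnegative rank by about $M$ at each level. The next lemma makes the costs of the levels add instead. Given $\gamma\in\mathbb R$, write $\widetilde T_h=e^{-\gamma(t-z)}T_h$. This is a rescaling of rows and columns.

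\begin{Lem}[Folding]\label{lem:fold}
Let $h_0\le h_1$. Suppose there are $\gamma\in\mathbb R$ and small matrices $K_h(u,p)$, $h_0\le h\le h_1$, that are unchanged by separate shifts of the row and the column. Suppose that the following are nonnegative and small for $h_0<h\le h_1$:
\begin{enumerate}
\item[(a)] $K_h-K_{h-1}$;
\item[(b)] $K_h-\widetilde T_{h-1}$, on the domain of $T_{h-1}$;
\item[(c)] $\widetilde T_h-K_{h-1}$, on every distant block of $T_h$.
\end{enumerate}
If $T_{h_0}$ is small, then $T_{h_1}$ is small.
\end{Lem}

\begin{Pro}
Call a pair $(u,p)$ \textit{matched at level $h$} if
$$\lfloor t/\rho_h\rfloor-\lfloor z/\rho_h\rfloor\equiv d\pmod{4M}\quad\text{for some }d\in\{-1,0,1\}.$$
In that case, shift the row and the column separately by multiples of $\rho_h$ so that the two integer parts become $d$ and $0$. Let $G_h(u,p)$ be the value of $\widetilde T_h$ at the shifted pair. For an unmatched pair, put $G_h=K_h$. On the domain of $T_{h_1}$,
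\begin{equation}\label{eq:tele}
\widetilde T_{h_1}=G_{h_1}=G_{h_0}+\sum_{h=h_0+1}^{h_1}(G_h-G_{h-1}).
\end{equation}

Once the two residues modulo $4M$ are fixed, $G_{h_0}$ either equals $K_{h_0}$ or is obtained from $\widetilde T_{h_0}$ by selecting and repeating rows and columns. So $G_{h_0}$ is small.

For $G_h-G_{h-1}$, fix the residues of $\lfloor t/\rho_{h-1}\rfloor$ and $\lfloor z/\rho_{h-1}\rfloor$ modulo $4M^2$. They determine whether the pair is matched at levels $h$ and $h-1$. If it is unmatched at level $h$, then (a) or (b) applies.

Otherwise the pair shifted at level $h$ lies in a fixed block of $T_h$. Let $d'$ be the difference of the two block indices. Then $|d'|<2M$, and $d'$ is congruent modulo $4M^2$ to $\lfloor t/\rho_{h-1}\rfloor-\lfloor z/\rho_{h-1}\rfloor$. Hence the pair is matched at level $h-1$ exactly when this block is close. For a distant block, (c) applies. For a close block, the shifted pairs at the two levels differ by a common shift and have the same weight. By \eqref{eq:close}, $G_h-G_{h-1}$ is then nonnegative of rank at most one.

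Thus all terms of \eqref{eq:tele} are small.
\end{Pro}

\subsection{Reduction of One Cluster}

We now construct the weights and the matrices $K_h$.

\begin{Propos}[One cluster]\label{prop:cluster}
Fix a regular pair $(\ell_0,L_0)$, an integer $\ell\ge\ell_0$ and a level $H$. Consider families of rows and marked columns, closed under shifts, such that
\begin{enumerate}
\item each row has between $1$ and $n$ switchings, all within distance $\ell$ of one another;
\item each column is prepared on $[z-25\rho_H,z+25\rho_H]$, and its singular points in this interval are within distance $\ell$ of $z$.
\end{enumerate}
Suppose that, for every window $W'$ of length $8\rho_0$, the matrix $S_{W'}$ is small on these rows and the columns with $z\in W'$. Then, for every window $W\supset\mathbb Z\cap[-5\rho_H,5\rho_H]$, the matrix $S_W$ is small on the pairs whose switchings and mark lie in $[-\rho_H/4,\rho_H/4]$.
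\end{Propos}

\begin{Pro}
\textit{Step 1: the profile of a column.} Measure the argument $x$ of a column from its mark, and put $\ell_1=6\ell$. Every zero $\zeta$ of $P_g$ satisfies $|\zeta|\le3\ell$ or $|\zeta|\ge24\rho_H$. Let $a_g\le n-1$ be the number of zeros of the first kind. There are $c_g>0$ such that, for $|x|\le5\rho_H$,
\begin{equation}\label{eq:E}
E_g(x)\lesssim c_g\max\{1,|x|/\ell_1\}^{a_g}e^{\gamma_gx},
\end{equation}
with $\asymp$ in place of $\lesssim$ if $|x|\ge\ell_1$ or $a_g=0$.

By Lemma \ref{lem:dom}, one term dominates on $[\ell_1,5\rho_H]$ and one on $[-5\rho_H,-\ell_1]$. Label their data by $+$ and $-$, and let $\epsilon_\pm$ be the signs of $p$ on these intervals. We treat separately each choice of the two terms, the exponents $a_\pm$, and the four signs $\epsilon_\pm,u_\pm$. The number of choices depends only on $n$.

Reversing time if necessary, assume that $\gamma_*:=(\gamma_++\gamma_-)/2\ge0$. Define $t$ and $T_h$ after this reversal. The hypothesis makes $T_0$ small. After a common shift by $\rho_H/2$, the matrix in the conclusion is a submatrix of $T_H$ plus a nonnegative function of the column. It suffices to prove that $T_H$ is small.

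Scale each column so that $c_+=1$. Comparing the dominant terms at $\pm\ell_1$ gives
$$\Delta:=\gamma_+-\gamma_-\ge0,\qquad|\log c_-|\le\Delta\ell_1 .$$
Either the two terms coincide and $\Delta=0$, or $\Delta\ge M/\ell_0$. Put $q(x)=|p(x)|e^{-\gamma_*x}$. Then
\begin{equation}\label{eq:q}
q(\pm x)\asymp c_\pm(x/\ell_1)^{a_\pm}e^{\Delta x/2}\qquad(\ell_1\le x\le5\rho_H).
\end{equation}
Since exponentials are monotone, \eqref{eq:E} also gives $q\lesssim\max\{q(-\ell_1),q(\ell_1)\}$ on $[-\ell_1,\ell_1]$.

Suppose first that $\Delta=0$ and $a_+=0$. Every other term satisfies $c_ge^{\gamma_gx}\lesssim e^{-M/2}e^{\gamma_+x}$ at $x=\pm\ell_1$, and hence between these points. So $p$ has constant sign and $|p(x)|\asymp e^{\gamma_+x}$ for all $|x|\le5\rho_H$. Then $T_H$ is flat, and we are done.

In all other cases, define
$$w_h=\min\{q(x):\rho_h/2\le|x|\le5\rho_H\}.$$
These numbers are nondecreasing in $h$ and satisfy
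\begin{equation}\label{eq:growth}
w_h\gtrsim1,\qquad\max_{|x|\le5\rho_{h-1}}q(x)\lesssim w_h/M\quad(h\ge1).
\end{equation}
For $\Delta=0$, this follows from \eqref{eq:q} and $a_+\ge1$. For $\Delta>0$, the inequality $\Delta\ell_1\ge M$ shows that $\log w_h\ge\Delta\rho_h/8$, and that $\log q(x)\le\Delta y$ whenever $|x|\le y$ and $\rho_0\le y\le5\rho_H$. These bounds imply \eqref{eq:growth}.

\textit{Step 2: distant blocks.} On a distant block of $T_h$, write $\rho=\rho_{h-1}$, $i=\lfloor z/\rho\rfloor$ and $\tau=t-z$. Then $|\tau|>\rho$, and the sign of $\tau$ is fixed on the block. Let
$$Z=\{k\in J_h:k\ge(i+\tfrac32)\rho\}\ \text{ if }\tau>0,\qquad Z=\{k\in J_h:k\le(i-\tfrac12)\rho\}\ \text{ if }\tau<0 .$$
This window depends only on the block. It contains the integers of $[t-\rho/2,t+1]$, and its points have distance between $\rho/2$ and $5M\rho$ from $z$.

By \eqref{eq:q}, on $Z$ each column has a fixed sign and is a positive multiple of $e^{\gamma_\pm k}$ in modulus, up to a factor $\lesssim M^{n-1}$. Hence $S_Z$ is flat. All rows agree on $J_h\setminus Z$. For any $\gamma$, we obtain
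\begin{equation}\label{eq:Y}
\widetilde T_h=Y+Y',\qquad Y=e^{-\gamma\tau}S_Z,\quad Y'=e^{-\gamma\tau}S_{J_h\setminus Z},
\end{equation}
where $Y$ is flat and $Y'$ is nonnegative of rank at most one.

This has two consequences. First, by \eqref{eq:close}, smallness passes from $T_{h-1}$ to $T_h$. We use this for at most one level. Second, condition (c) of Lemma \ref{lem:fold} holds on a block if $K_{h-1}$ has rank one and either $K_{h-1}\le Y/2$ throughout the block or $K_{h-1}\le Y'/2$ throughout the block. Indeed, the corresponding difference is still flat.

For the remaining steps, let
$$B(p)=\sum_{|x|\le\ell_1}\big(|p(x)|-u_+p(x)\big).$$
In every case below, $K_h-K_{h-1}$ is nonnegative of rank at most one, so (a) holds.

\textit{Step 3: the case $\gamma_+=0$.} Here $\gamma_-=0$ and $q=|p|$. Moreover, $q\lesssim M^{n-1}w_{h-1}$ on $|x|\le5\rho_h$. Take $\gamma=0$.

Suppose $u_-=u_+=\epsilon_-=\epsilon_+$. Let $\alpha(u)$ be the number of indices with $u\ne u_+$, and put
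$$K_h=B+\alpha w_h .$$
The difference $T_h-B$ is the sum of $2u_+p$ over these $\alpha$ indices. By \eqref{eq:growth}, $K_h-T_{h-1}$ lies between $\alpha w_h/2$ and $3\alpha w_h/2$. On a distant block, every term of that sum is at least $2w_{h-1}$, so
$$\alpha w_{h-1}\le T_h-K_{h-1}\lesssim M^{n-1}\alpha w_{h-1}.$$
Both differences are flat, which proves (b) and (c).

If the four signs are not all equal, put $K_h=\rho_hw_h/4$. Then \eqref{eq:growth} gives $T_{h-1}\lesssim\rho_{h-1}w_h/M$. Thus $T_{h-1}\le K_h/2$, and (b) holds.

On a distant block, consider the regions before, between and after the two clusters. They compare $u_-$ with $\epsilon_-$, then either $u_-$ with $\epsilon_+$ or $u_+$ with $\epsilon_-$, and finally $u_+$ with $\epsilon_+$. At least one comparison is a mismatch. Each region contains at least $\rho/4$ indices at distance at least $\rho/2$ from $z$. Hence
$$2K_{h-1}\le T_h\lesssim M^nK_{h-1},$$
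and (c) holds. In both subcases, Lemma \ref{lem:fold} applies from level $0$ to level $H$.

\textit{Step 4: the case $\gamma_+>0$.} Now $\gamma_+\ge M/\ell_0$, so $\gamma_+\rho_0\ge M^2$. Also $\Delta\le2\gamma_+$. Step 1 gives
\begin{align}
\log|p(x)|&\le3\gamma_+y&&(|x|\le y,\ \ \rho_0\le y\le5\rho_H),\label{eq:up}\\
\log|p(\pm x)|&\ge\pm\gamma_\pm x-3\gamma_+\ell_1&&(\ell_1\le x\le5\rho_H).\label{eq:low}
\end{align}

If $\gamma_-\le\gamma_+/4$, set $h_*=0$. Otherwise let $h_*$ be the least $h\in\{0,\dots,H\}$ such that
\begin{equation}\label{eq:B}
B\ge e^{-\gamma_+\rho_h/4},
\end{equation}
with $h_*=H+1$ if there is none. Split the columns according to $h_*$. We fold from $0$ to $h_*-1$, pass to $h_*$ by Step 2, and fold from $h_*$ to $H$. Stages involving levels outside $\{0,\dots,H\}$ are omitted. The two foldings use different weights.

\textit{Levels $h_*$ to $H$.} Take $\gamma=\gamma_+/2$ and $K_h=e^{\gamma_+\rho_h/8}$. With $\rho=\rho_{h-1}\le N$, inequality \eqref{eq:up} gives
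$$\widetilde T_{h-1}\le16\rho\,e^{16\gamma_+\rho}\le e^{17\gamma_+\rho}\le K_h/2 .$$
This proves (b).

On a distant block, one of the indices $t,t+1\in Z$ is a mismatch. If $\tau>0$, or if $\gamma_-\le\gamma_+/4$, then \eqref{eq:low} yields
$$Y\ge e^{\gamma_+\rho/4-3\gamma_+\ell_1}\ge2K_{h-1}.$$
In the remaining case, $\tau<0$ and \eqref{eq:B} holds at level $h-1$. The row equals $u_+$ near $z$, so
$$Y'\ge e^{\gamma_+\rho/2}B\ge e^{\gamma_+\rho/4}\ge2K_{h-1}.$$
Thus (c) holds by Step 2.

\textit{Levels $0$ to $h_*-1$.} This stage occurs only when $\gamma_->\gamma_+/4$ and \eqref{eq:B} fails at level $0$. By \eqref{eq:low}, a mismatch of $u_+$ with $p$ at $x=\pm\ell_1$ would give $B\ge e^{-4\gamma_+\ell_1}\ge e^{-\gamma_+\rho_0/4}$. Hence $\epsilon_-=\epsilon_+=u_+$. Take $\gamma=\gamma_*>0$ and
$$\alpha(u)=\sum_{k:\,u(k)\ne u_+}e^{\gamma_*(k-t)}\in[1,\infty),\qquad K_h=\alpha w_h/4 .$$
For $1\le h\le h_*-1$, the failure of \eqref{eq:B} and \eqref{eq:growth} give
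$$\widetilde T_{h-1}\le e^{2\gamma_+\rho_{h-1}}B+2\alpha\max_{|x|\le5\rho_{h-1}}q(x)\lesssim e^{-M}+\alpha w_h/M .$$
So $\widetilde T_{h-1}\le K_h/2$, which proves (b).

On a distant block,
$$Y\ge2w_{h-1}\sum_{k\in Z,\ u(k)\ne u_+}e^{\gamma_*(k-t)} .$$
If $u_-=u_+$, the last sum equals $\alpha$. Otherwise it omits only terms with $k<t-\rho/2$, whereas $\alpha$ includes all terms with $k<t-\ell$. The omitted part is then at most $e^{-\gamma_*(\rho/2-\ell)}\alpha\le\alpha/2$. In both cases $Y\ge\alpha w_{h-1}\ge2K_{h-1}$, which proves (c).
\end{Pro}

\subsection{Reduction over the Whole Horizon}

\begin{Propos}[Regular range]\label{prop:range}
Let $(\ell_0,L_0)$ be regular. If $S_W$ is small for all windows of length at most $\ell_0$, then it is small for all windows of length at most $L_0$.
\end{Propos}

\begin{Pro}
Prepare the columns on $W^+$. Consider the block in which the rows have $i_1$ switchings in $W$ and the columns have $i_2$ singular points in $W^+$. We prove that it is small by induction on $i_1+i_2\le n+4n^3$, simultaneously for all windows and all preparations. Windows of length at most $20\ell_0$ are covered by the hypothesis after subdivision, so let $|W|>20\ell_0$.

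If $i_1=0$, there are only two rows. If $i_2=0$, Lemma \ref{lem:dom} gives a dominant term on $W$, and its polynomial varies there by a factor of at most $2^n$. After fixing that term and the sign of $p$, the matrix is flat. Assume now that $i_1,i_2\ge1$.

Partition $W$ into $\mathcal O(M\log N)$ windows $I$ whose lengths decrease geometrically towards the ends of $W$. This can be done so that each $I$ either has length at most $20\ell_0$ or has distance at least $400M|I|$ from $\mathbb Z\setminus W$. Note that $I^+\subset W^+$ and $S_W=\sum_IS_I$.

The hypothesis and the induction cover every summand, unless one piece $I$ with $|I|>20\ell_0$ contains all $i_1$ switchings and $I^+$ contains all $i_2$ singular points. For each such $I$, these conditions define a rectangular block. Partitioning first the rows and then the columns reduces the proof to this block.

Extend the rows constantly beyond $W$. Mark each column by the integer part $z$ of one of its $i_2$ singular points. Let $\ell$ be the least number of the form $20\cdot2^j\ell_0$, $j\ge0$, that exceeds by at least one both the diameter of the switchings and the diameter of these singular points. After splitting rows and columns into $\mathcal O(\log N)$ classes each, $\ell$ is fixed and $\ell\le7|I|$. If $j\ge1$, then one of the two diameters is at least $\ell/4$ throughout its class.

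Let $H$ be the least level with $\rho_H\ge12|I|$. Then $\rho_H\le12M|I|$, so $[z-25\rho_H,z+25\rho_H]$ lies between the ends of $W$. Place the origin in $I$ and close both families under shifts. The geometric assumptions of Proposition \ref{prop:cluster} hold.

To verify its remaining hypothesis, cut a window of length $8\rho_0$ containing $z$ into $160M$ pieces $I'$ of length $\ell/20$. If $j=0$, these have length $\ell_0$. If $j\ge1$, then either no $I'$ contains all $i_1$ switchings, or no $(I')^+$ contains all $i_2$ singular points. The hypothesis or the induction therefore applies to every piece. Proposition \ref{prop:cluster} completes the proof.
\end{Pro}

\begin{Theo}[Exact order reduction]\label{th:slow}
For each $n$ there is $C=C(n)$ with the following property. Let $\mathcal A\in\mathbb R^{n\times n}$ and $\mathcal B\in\mathbb R^{n\times m}$, and suppose $|\arg\lambda|\le\omega$ for all nonzero eigenvalues $\lambda$ of $\mathcal A$. Then, for all $N\ge3$,
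$$\xc(\mathcal R_N)\le Cm\,(1+\omega N)(\log N)^C .$$
\end{Theo}

\begin{Pro}
By subadditivity, we may assume $m=1$. The first $n$ generators cost at most $2n$ inequalities. The others lie in the range of $\mathcal A^n$, on which $\mathcal A$ is invertible. So we may also assume that $\mathcal A$ is invertible. Cut the horizon into $\lesssim1+\omega N$ parts, each of length one or of length at most $\kappa/\omega$. Parts of bounded length are trivial. It remains to bound the right side of \eqref{eq:xc} under the standing assumptions of this section.

The matrix $S_W$ is small for $|W|=1$. Suppose it is small for $|W|\le\ell_0<N$. Let $\delta\ge0$ be the largest distance between elements of $\Gamma$ that is less than $M/\ell_0$. Put $L_0=\min\{N,\lfloor\kappa/\delta\rfloor\}$, with $L_0=N$ if $\delta=0$. If $L_0>\ell_0$, the pair $(\ell_0,L_0)$ is regular. By Proposition \ref{prop:range}, smallness holds up to length $\max\{\ell_0,L_0\}$.

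If this length is less than $N$, it is at least $\kappa/(2\delta)$. Subdivision into $\lesssim M$ pieces then extends smallness to length $\min\{N,\lceil M/\delta\rceil\}$. Repeat with this length as $\ell_0$. The distance $\delta$ strictly decreases in each round, so length $N$ is reached after at most $n^2+1$ rounds.

\textit{Complexity:} There are $\mathcal O(n^2)$ rounds, each with $\mathcal O(n^3)$ induction steps. A step replaces a bound $r$ on the nonnegative rank by $M^{\mathcal O(1)}r+M^{\mathcal O(n^2)}$. The exponent of $\log N$ can thus be taken to be $\mathcal O(n^5)$.
\end{Pro}

\begin{Exam}
For a discrete-time chain of integrators, $\omega=0$, and the size is polylogarithmic at every horizon. Next, let $\mathcal A=e^{TF/N}$ come from sampling a continuous-time system with state matrix $F$ over a time span $T$. Then we may take $\omega N=T\max|\mathrm{Im}\,\lambda(F)|$. For fixed $F$ and $T$, the exact size is therefore polylogarithmic in the number of samples.
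\end{Exam}

\section{Systems with Oscillatory Modes}

\begin{Def}
The \textit{frequency rank} of $\mathcal A$ is the integer $f$ such that $\pi$ and the arguments of the nonzero eigenvalues span a vector space of dimension $f+1$ over $\mathbb Q$.
\end{Def}

The frequency rank is at most the number of conjugate pairs of nonreal eigenvalues, so $f\le n/2$.

\subsection{Order Reduction for Arbitrary Spectra}\label{sec:upper}

\begin{Theo}[Arbitrary spectrum]\label{th:all}
If $\mathcal A$ has frequency rank $f$, then for all $\mathcal B\in\mathbb R^{n\times m}$ and $N\ge3$,
$$\xc(\mathcal R_N)\le C'm\,N^{f/(f+1)}(\log N)^{C},$$
where $C$ depends only on $n$ and $C'$ only on $\mathcal A$. If $f$ is replaced by the number of conjugate pairs of nonreal eigenvalues, then $C'$ depends only on $n$. In particular, the bound is polylogarithmic, uniformly over all matrices with real spectrum.
\end{Theo}

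\begin{Pro}
There are reals $\varphi_1,\dots,\varphi_f$ and an integer $d_0\ge1$ such that each $d_0\arg\lambda$ is an integer combination of $2\pi,\varphi_1,\dots,\varphi_f$. For the second assertion, take $d_0=2$ and one argument from each conjugate pair. The coefficients of the $\varphi_i$ then have modulus at most $2$.

If $f=0$, put $d=d_0$ and $\omega=0$. Otherwise let $Q=\lceil N^{1/(f+1)}\rceil$. Dirichlet's theorem gives an integer $1\le d_1\le Q^f$ such that every $d_1\varphi_i$ is within $2\pi/Q$ of $2\pi\mathbb Z$. Put $d=d_0d_1$. The nonzero eigenvalues of $\mathcal A^d$ then have absolute arguments at most some $\omega\le\pi$ with $\omega=\mathcal O(1/Q)$.

Group the summands of $\mathcal R_N$ by the residue of $k$ modulo $d$. Each nonempty group is a reachable set for $\mathcal A^d$, with at most $\min\{N,N/d+1\}$ steps. By Theorem \ref{th:slow},
$$\xc(\mathcal R_N)\lesssim m\,(d+\omega N)(\log N)^C .$$
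Both $d$ and $\omega N$ are $\mathcal O(N^{f/(f+1)})$, with constants of the stated kind.
\end{Pro}

\begin{Coro}[Invariant sets]
Let $\mathcal A$ be Schur stable with real eigenvalues, and let $\mathcal B$ have rank $n$. Let $\mathcal R_\infty$ be the closure of $\bigcup_N\mathcal R_N$. As $\varepsilon\to0$, there are polytopes $\Omega$ such that
$$\mathcal A\circ\Omega\oplus\mathcal B\circ\mathcal U\subseteq\Omega,\qquad\mathcal R_\infty\subseteq\Omega\subseteq(1+\varepsilon)\mathcal R_\infty,$$
and $\xc(\Omega)=\mathcal O\big((\log\log(1/\varepsilon))^{C(n)}\big)$. The implied constant depends on the system.
\end{Coro}

\begin{Pro}
We use the construction of \cite{rakovic}. The set $\mathcal W=\mathcal B\circ\mathcal U$ is a neighborhood of the origin, so $(1+\varepsilon)\mathcal A^N\circ\mathcal W\subseteq\varepsilon\mathcal W$ for some $N=\mathcal O(\log(1/\varepsilon))$. Expanding the Minkowski sum shows that $\Omega=(1+\varepsilon)\mathcal R_N$ is invariant. It is closed and contains the origin, so it contains $\mathcal R_\infty$. Theorem \ref{th:all} bounds its size.
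\end{Pro}

\subsection{Lower Bound for Diagonal Shadows}\label{sec:lower}

The next proof combines the hyperplane separation method (see \cite{rothvoss}) with the classical $L^2$ smoothing of the Radon transform.

\begin{Theo}[Cost of oscillation]\label{th:lower}
For every $f\ge1$ there are a single-input system of frequency rank $f$ and a constant $c>0$, both independent of $N$, such that
$$\xc(\mathcal R_N)\ge c\,N^{f/(2f+2)}\qquad\text{for all }N\ge1.$$
For $f=1$, the state dimension can be taken to be $9$.
\end{Theo}

\begin{Pro}
All constants in this proof depend only on $f$, and we may assume that $N$ is large.

\textit{The system.} Let $\theta_j=2\pi\cdot2^{j/(f+1)}$ for $1\le j\le f$. Consider the sequences that are polynomials of degree at most $2f$ in $k$, $\cos k\theta_j$ and $\sin k\theta_j$. They form a finite-dimensional shift-invariant space. Writing the shift in a basis identifies this space with $\{k\mapsto c^T\mathcal A^kb\}$ for a pair $(\mathcal A,b)$ of frequency rank $f$. For $f=1$, the space has dimension $9$.

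The vector $\theta/(2\pi)$ is badly approximable. By the transference theorem \cite[Chapter V]{cassels}, any $L$ consecutive multiples of $\theta$ come within $\mathcal O(L^{-1/f})$ of every point of $\mathbb R^f/2\pi\mathbb Z^f$. Apply this with $L=\lceil N^{f/(f+1)}\rceil$, and put
$$x_k=(k/N,\cos k\theta_1,\dots,\cos k\theta_f).$$
We obtain a number $\rho\asymp N^{-1/(f+1)}$ and a measurable map $x\mapsto k(x)\in\{0,\dots,N-1\}$ on $[0,1]^{f+1}$ with $\|x-x_{k(x)}\|_2\le\rho$.

\textit{A slack matrix.} For a unit vector $a\in\mathbb R^{f+1}$ and $y\in\mathbb R$, the nonnegative sequence $p(k)=(a^Tx_k-y)^{2f}$ has the form $c^T\mathcal A^kb$. The supporting inequality of $\mathcal R_N$ with normal $c$ has slack $2p(k)$ at the point $\sum_{j<N}\mathcal A^jb-2\mathcal A^kb$. Let $r=\xc(\mathcal R_N)$. Farkas' lemma, applied to a lift with $r$ inequalities, gives
\begin{equation}\label{eq:fact}
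S(x;a,y):=(a^Tx_{k(x)}-y)^{2f}=\sum_{i=0}^{r}\alpha_i(x)\beta_i(a,y),\qquad\alpha_i,\beta_i\ge0 .
\end{equation}
Choosing the coefficient vector of least norm makes the $\beta_i$ measurable.

\textit{A test functional.} Let $\psi$ be the Legendre polynomial of degree $2f$ on $[-1,1]$, extended by zero and scaled so that $\int t^{2f}\psi(t)\,dt=1$. Its lower moments vanish. With $da$ the uniform probability measure on the sphere, define
$$\mathcal L(T)=\int\!\!\int_{\mathbb R}\int_{[0,1]^{f+1}}\frac1\rho\,\psi\Big(\frac{a^Tx-y}{\rho}\Big)\,T(x;a,y)\,dx\,dy\,da .$$
Integrating first in $y$ gives $\mathcal L(S)=\rho^{2f}$.

Let $g(x)$ and $v(a,y)$ be complex measurable functions of modulus at most one, with $g$ extended by zero outside the cube. Only a bounded range of $y$ contributes to $\mathcal L$. The Cauchy--Schwarz inequality and Plancherel's theorem in $y$ give
$$|\mathcal L(gv)|^2\lesssim\int\!\!\int_{\mathbb R}|\widehat g(\xi a)|^2\,|\widehat\psi(\rho\xi)|^2\,d\xi\,da .$$
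The vanishing moments imply $|\widehat\psi(\xi)|^2\lesssim\min\{1,\xi^{4f}\}\le|\xi|^f$. In polar coordinates on $\mathbb R^{f+1}$, the right side is therefore $\lesssim\rho^f\|g\|_2^2$. Hence
\begin{equation}\label{eq:radon}
|\mathcal L(gv)|\lesssim\rho^{f/2}.
\end{equation}

\textit{The contribution of one term.} On the support of the kernel of $\mathcal L$, every term of \eqref{eq:fact} is at most $\sigma=(2\rho)^{2f}$. Fix a smooth compactly supported function $\phi$ with $\phi(t)=t$ on $[0,1]$. Then
$$\mathcal L(\alpha_i\beta_i)=\sigma\,\mathcal L\big(\phi(\alpha_i\beta_i/\sigma)\big).$$
The function $s\mapsto\phi(e^s)$ is a Schwartz function. By Fourier inversion, $\phi(t)=\int t^{\mathrm i\nu}\mu(\nu)\,d\nu$ for some $\mu\in L^1(\mathbb R)$ and all $t\ge0$, with the convention $0^{\mathrm i\nu}=0$. Apply \eqref{eq:radon} to $g=\alpha_i^{\mathrm i\nu}$ and $v=(\beta_i/\sigma)^{\mathrm i\nu}$, and integrate in $\nu$. This yields $|\mathcal L(\alpha_i\beta_i)|\lesssim\rho^{2f+f/2}$.

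Summing over $i$ gives $r+1\gtrsim\rho^{-f/2}\asymp N^{f/(2f+2)}$.
\end{Pro}

\begin{Rema}
Theorem \ref{th:lower} applies to diagonal spectrahedral shadows, and so also to constrained zonotopes. It gives no lower bound for shadows with general matrices.
\end{Rema}

\section{Conclusion}

For time-invariant systems with zonotopic inputs in fixed dimension, exact reachable sets never need size linear in the horizon. Polylogarithmic size suffices when the frequency rank is zero, which includes every real spectrum. For each frequency rank $f\ge1$, the worst-case growth exponent for diagonal shadows, over systems of any fixed dimension, lies between $f/(2f+2)$ and $f/(f+1)$.

These are bounds on the size of representations. The constants are large, and we have not addressed the cost or numerical conditioning of the construction. The proofs do not cover general polytopic inputs or intersections with measurement sets. It remains open to determine the exact exponent for $f\ge1$, and whether nondiagonal shadows can lower it.

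\end{document}
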